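# Exact Sensor–Time Trade-offs for Observability of Finite-Dimensional Kernel Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study recovery of a field spanned by $M$ kernel features, whose weights evolve under a known real matrix, from exact readings of $N$ point sensors. Each sensor may have its own set of integer sampling times. For every transition matrix and every such schedule, we give a formula for the largest rank that the observability matrix can have. Almost every placement of point sensors attains this rank for Matérn kernels in dimension at least two with any distinct centers, and for Gaussian kernels with almost any centers. For these kernels, if the spectrum is positive and $N$ is at least the cyclic index, any $\lceil M/N\rceil$ common sampling times suffice and fewer never do. For consecutive times we also find the exact worst case over all linearly independent analytic features. It is attained by Gaussian features with equally spaced collinear centers, where a cyclic system can require $M-N+1$ times.

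## 1 Introduction

A kernel observer [1] represents an evolving field by

$$
f_\tau(x)=\psi(x)w_\tau,\qquad w_{\tau+1}=Aw_\tau,\qquad A\in\mathbb R^{M\times M}. \tag{1}
$$

Here $\psi(x)$ is a row of $M$ features, usually $\psi_j(x)=k(x,c_j)$ for a kernel $k$ and centers $c_j$. A sensor at $x_i$ is read at a finite set of times $\Upsilon_i\subset\{0,1,2,\dots\}$, and we call $(\Upsilon_1,\dots,\Upsilon_N)$ the *schedule*. The observability matrix $\mathcal O$ has the rows $\psi(x_i)A^\tau$, $\tau\in\Upsilon_i$. The system is *observable* if $\operatorname{rank}\mathcal O=M$.

Theorem 1 of Kingravi, Maske and Chowdhary [1] concerns matrices $A$ with real nonzero eigenvalues and cyclic index $\ell$. It asserts observability from any $M$ common sampling times when the matrix $K=[\psi_j(x_i)]$ is $\ell$-shaded. This means that $K$ is a stack of $\ell$ blocks without zero columns, and that any $\ell$ columns of $K$ are independent. The condition spends $NM$ readings on $M$ unknowns, and as stated it has counterexamples (Section 3).

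We replace it by a necessary and sufficient condition for almost-sure observability.

- **An exact criterion.** For every $A$ and every schedule, we compute the best rank achievable by arbitrary linear sensors. Random point sensors achieve it almost surely under a nondegeneracy condition on the features (Theorem 1). We verify this condition for Matérn kernels in dimension $d\ge2$ with any distinct centers, and for Gaussian kernels with almost any centers.
- **The minimal number of times.** For these features, positive spectrum and $N\ge\ell$, the required number of arbitrary common times drops from $M$ to exactly $\lceil M/N\rceil$. We also give bounds depending only on $\lceil M/N\rceil$ for real nonzero spectra and for nondegenerate complex spectra, under stated conditions on $N$ (Corollaries 1 and 2).
- **The exact worst case over kernels.** Assuming only that nonzero fields vanish with probability zero, we prove a rank bound for consecutive common times, or for any common times if the spectrum is positive. With consecutive times it is attained in every similarity class (Theorem 2).

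All results concern exact rank. We make no claim about conditioning.

### 1.1 Related Work

Aldroubi, Cabrelli, Molter and Tang [2] characterize the sensors that recover the state when each is read consecutively until its orbit stops growing; see the survey [3]. Chung, Huang and Wang [4] treat tensor systems, and for short windows express recovery from a given mask as a subspace intersection condition. Work on irregular sampling [5, 6] asks when a given observable pair remains observable. Our uses of Descartes' rule and of the parity of the times are standard in that setting.

Two special cases of our rank formula are classical when the rows of $K$ can be chosen freely. For consecutive times it follows from Rosenbrock's control structure theorem [7]; see [8, Proposition 4.2] for a version with random block Krylov matrices. For matrices diagonalizable over $\mathbb R$ it follows from matroid union [9], and is closely related to the rank-loss criterion in [10]. To our knowledge, the formula for arbitrary Jordan structure together with arbitrary schedules is new.

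Those results also do not settle the question for point sensors. The rows $\psi(x_i)$ range over a set with only $d$ parameters, and Theorem 2 shows that this can cost almost the entire factor $N$. Almost-sure invertibility of static kernel matrices is studied in [11, 12]. We borrow from that literature the idea of using branch points on a complexified line, but we need to exclude homogeneous polynomial relations of every degree among the features.

## 2 Preliminaries on Rational Canonical Structure and Sampling Times

Let $\mathcal V$ be the space of row vectors of length $M$. A polynomial $u\in\mathbb R[z]$ acts on it by $uv:=v\,u(A)$. The rational canonical decomposition [13] gives

$$
\mathcal V\cong\bigoplus_{j=1}^{\ell}\mathbb R[z]/(\alpha_j),\qquad \alpha_{j+1}\mid\alpha_j,\qquad m_j:=\deg\alpha_j\ge1 .
$$

The monic polynomials $\alpha_j$ are the invariant factors, $\alpha_1$ is the minimal polynomial, and $\ell$ is the cyclic index. For $j>\ell$ put $\alpha_j=1$ and $m_j=0$. The notation $q\mid\alpha_1$ refers to real monic divisors, including $1$. There are finitely many. We use two standard facts.

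**(F1)** For every $u$, we have $u\mathcal V=\gcd(u,\alpha_1)\mathcal V$ and
$$
M-\dim u\mathcal V=\dim\ker u(A)=\sum_j\deg\gcd(u,\alpha_j).
$$

**(F2)** Every $v$ outside a finite union of proper subspaces has minimal polynomial $\alpha_1$. For such $v$, the quotient $\mathcal V/\mathbb R[z]v$ has invariant factors $\alpha_2,\dots,\alpha_\ell$.

For a set of times $\Upsilon$, define

$$
U_\Upsilon=\operatorname{span}\{z^\tau:\tau\in\Upsilon\},\qquad
r_\Upsilon(q)=\dim\big(\text{image of }U_\Upsilon\text{ in }\mathbb R[z]/(q)\big).
$$

Then $r_\Upsilon(q)\le\min(|\Upsilon|,\deg q)$, and $r_\Upsilon(q')\le r_\Upsilon(q)$ when $q'\mid q$. We call $\Upsilon$ *regular* for $A$ if

$$
r_\Upsilon(q)=\min(|\Upsilon|,\deg q) \tag{2}
$$

for every $q\mid\alpha_1$. The set $\{0,\dots,L-1\}$ is regular for every $A$.

Equality (2) also holds for every $\Upsilon$ if the roots of $q$ are all positive or all negative. Indeed, choose $\Upsilon'\subset\Upsilon$ of size $s=\min(|\Upsilon|,\deg q)$. By Descartes' rule, a nonzero element of $U_{\Upsilon'}$ has fewer than $s$ roots of a given sign, counted with multiplicity. It is therefore not divisible by $q$. In particular, **every set of times is regular when the spectrum is positive.**

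The quantity that governs observability is

$$
\rho=\min_{q\mid\alpha_1}\Big(M-\dim\ker q(A)+\sum_{i=1}^N r_{\Upsilon_i}(q)\Big). \tag{3}
$$

## 3 Discussion of the Results

Two small examples explain why shadedness has to be replaced. Put one Gaussian sensor midway between two centers. Then $K$ is a multiple of $[1\ \ 1]$ and is $1$-shaded.

- For $A=\begin{bmatrix}2&1\\1&2\end{bmatrix}$, the eigenvector $(1,-1)^T$ is invisible at all times.
- For $A=\operatorname{diag}(1,-1)$ and $\Upsilon=\{0,2\}$, the two readings coincide.

Both systems meet the hypotheses of [1, Theorem 1], and neither is observable. Moving the sensor cures the first failure. No placement cures the second.

Formula (3) lists the obstructions of the second kind. If the state lies in $\ker q(A)$, every output obeys the recurrence with characteristic polynomial $q$. Sensor $i$ then supplies at most $r_{\Upsilon_i}(q)$ independent numbers. Theorem 1 says that, for suitable features and almost every placement, nothing else reduces the rank.

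For example, let $A=\operatorname{diag}(1,-1,2,-2)$. The schedules $(\{0,2\},\{0,2\})$ and $(\{0,2,4\},\{0\})$ both use two sensors and four readings. The first has $\rho=4$ and the second has $\rho=3$.

The features matter as well. Take $M=10^4$, distinct positive eigenvalues and $N=100$. With Matérn features in the plane, almost every placement is observable from any $100$ times. With Gaussian features at equally spaced collinear centers, some matrix with the same eigenvalues needs at least $9901$ consecutive times, wherever the sensors are placed.

## 4 Proofs of the Main Theorems

Throughout this section, the locations $x_1,\dots,x_N$ are drawn independently from a probability measure $\mu$, and $\psi$ is measurable.

**Definition 1 (Separating features).** The map $\psi$ is *separating of order $h$* if, for every nonzero real homogeneous polynomial $P$ of degree $h$, we have $P(\psi(x))\ne0$ for $\mu$-almost every $x$.

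**Remark 1.** Order $h$ implies every lower order, as one sees by multiplying $P$ by a power of a variable. Order one says that a nonzero field vanishes with probability zero. This holds for linearly independent real-analytic features on a connected open set when $\mu$ has a density, because a nonzero analytic function has a null zero set.

We first verify all orders for the two standard kernels of spatial statistics. We write $\mathsf K_\nu$ and $\mathsf I_\nu$ for the modified Bessel functions.

**Proposition 1.** *Let $\mu$ have a density on $\mathbb R^d$, and let $\psi_j(x)=k(x,c_j)$.*

*(a) Let $k(x,c)=e^{-\gamma|x-c|^2}$ with $\gamma>0$. Then $\psi$ is separating of order $h$ if and only if the sums $\sum_j n_jc_j$, over nonnegative integers with $\sum_jn_j=h$, are distinct. For Lebesgue-almost every choice of centers, this holds for all $h$.*

*(b) Let $d\ge2$, and let $k(x,c)=\varphi(|x-c|/\sigma)$ be a Matérn kernel, where $\varphi(s)=s^\nu\mathsf K_\nu(s)$ and $\nu,\sigma>0$. For any distinct centers, $\psi$ is separating of every order.*

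*Proof.* (a) A monomial $\prod_j\psi_j^{n_j}$ of degree $h$ is a positive constant times
$$
e^{-h\gamma|x|^2}\exp\Big(2\gamma\Big\langle x,\sum_jn_jc_j\Big\rangle\Big).
$$
Two equal sums give proportional monomials. If the sums are distinct, the monomials are linearly independent analytic functions, and Remark 1 applies to them. The exceptional centers lie in countably many proper linear subspaces.

(b) Rescale so that $\sigma=1$. The function $P(\psi(x))$ is analytic on the connected set $\mathbb R^d\setminus\{c_1,\dots,c_M\}$. It suffices to show that it is not identically zero.

Since $d\ge2$, there is a line that misses the centers and on which their orthogonal projections are distinct. In terms of arclength $t$ on this line, the distances to the centers are
$$
s_j(t)=\sqrt{(t-t_j)^2+\delta_j^2},\qquad \delta_j>0,\quad t_j\text{ distinct}.
$$
We show by induction on $n\le M$ that no nonzero homogeneous $P$ satisfies

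$$
P\big(\varphi(s_1(t)),\dots,\varphi(s_n(t))\big)=0\qquad(t\in\mathbb R). \tag{4}
$$

For $n=1$ this follows from $\varphi>0$. Let $n>1$, suppose that (4) holds, and write
$$
P=\sum_{k=0}^{p}y_n^kP_k(y_1,\dots,y_{n-1}),\qquad P_p\neq0.
$$
Each $P_k$ is homogeneous. We use the following formulas [14, §§10.34, 10.40], where the asymptotics are for $|s|\to\infty$:
$$
\mathsf K_\nu(s)\sim\sqrt{\tfrac{\pi}{2s}}\,e^{-s}\quad(|\arg s|\le\tfrac{7\pi}8),\qquad
\mathsf I_\nu(s)\sim\frac{e^s}{\sqrt{2\pi s}}\quad(s>0),
$$
$$
\mathsf K_\nu(e^{i\pi}s)=e^{-i\pi\nu}\mathsf K_\nu(s)-i\pi\,\mathsf I_\nu(s).
$$

*Step 1: normalization.* Take $T$ large and let $\Sigma=\{T+\xi:|\arg\xi|\le3\pi/4\}$, including its vertex. Near $\Sigma$, each $s_j$ extends holomorphically, with $s_j(t)=t+O(1)$ and $|\arg s_j(t)|\le7\pi/8$. Hence the functions
$$
g_j(t)=t^{1/2-\nu}e^{t}\varphi(s_j(t))
$$
are holomorphic and bounded on $\Sigma$. So is $G=P_p(g_1,\dots,g_{n-1})$.

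*Step 2: continuation around one branch point.* The points $t_j\pm i\delta_j$ are distinct. Continue (4) along a loop based at $T$ that winds once around $t_n+i\delta_n$ and has winding number zero around the others.

The function $\varphi(s)$ is entire as a function of $\log s$. The loop adds $i\pi$ to $\log s_n$ and leaves every other $\log s_j$ unchanged. Thus (4) remains true for real $t\ge T$ with $\varphi(e^{i\pi}s_n(t))$ in the last position.

Set $\tilde g(t)=t^{1/2-\nu}e^t\varphi(e^{i\pi}s_n(t))$. The Bessel formulas give $|\tilde g(t)|\ge c\,e^{2t}$ for some $c>0$ and all large real $t$. By homogeneity,
$$
\sum_{k=0}^p\tilde g^{\,k}P_k(g_1,\dots,g_{n-1})=0 .
$$
Dividing by $\tilde g^{\,p}$ yields $G(t)=O(e^{-2t})$ as $t\to+\infty$.

*Step 3: the decay forces $G=0$.* The function $H(\xi)=G(T+\xi^{3/2})$ is holomorphic in the right half-plane, and bounded and continuous on its closure. On the positive axis it is $O(e^{-2\xi^{3/2}})$.

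For each $\kappa>0$, the function $e^{\kappa\xi}H(\xi)$ has exponential type and is bounded on the imaginary and positive real axes. The Phragmén–Lindelöf principle, applied in the two quadrants, shows that it is bounded in the half-plane. The same principle in the half-plane then gives $|e^{\kappa\xi}H(\xi)|\le\sup|H|$. Letting $\kappa\to\infty$ gives $H=0$.

Therefore $P_p(\varphi(s_1(t)),\dots,\varphi(s_{n-1}(t)))=0$ for $t\ge T$, and by analyticity for all real $t$. This contradicts the induction hypothesis. ∎

We next compute what unrestricted sensors can achieve. The proof is an incidence dimension count of the kind used in Kleiman's transversality theorem [15].

**Proposition 2.** *For every $A$ and every schedule,*
$$
\max_{v_1,\dots,v_N\in\mathcal V}\ \dim\operatorname{span}\{v_iA^\tau:1\le i\le N,\ \tau\in\Upsilon_i\}=\rho .
$$

*Proof.* Let $U=\bigoplus_iU_{\Upsilon_i}$. For $v\in\mathcal V^N$, the span in question is the image of
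$$
T_v:U\to\mathcal V,\qquad T_v(u)=\sum_iu_iv_i .
$$
For $q\mid\alpha_1$, let $U^q$ consist of the tuples whose components are all divisible by $q$. Its codimension is $\sum_ir_{\Upsilon_i}(q)$, so
$$
\rho=\min_{q\mid\alpha_1}\big(\dim q\mathcal V+\operatorname{codim}U^q\big).
$$
Since $T_v(U^q)\subset q\mathcal V$, we have $\operatorname{rank}T_v\le\rho$.

Taking $q=\alpha_1$ shows that $\rho\le\dim U$. Choose a $\rho$-dimensional subspace $W\subset U$ in general position with respect to the finitely many $U^q$. Then

$$
\dim(W\cap U^q)=\max(0,\rho-\operatorname{codim}U^q)\le\dim q\mathcal V. \tag{5}
$$

We show that $T_v$ is injective on $W$ for almost every $v$. Fix a Euclidean norm on $W$ and partition its unit sphere into the sets
$$
W_q=\{u\in W:\ |u|=1,\ \gcd(u_1,\dots,u_N,\alpha_1)=q\}.
$$
The set $W_q$ is obtained from the unit sphere of $W\cap U^q$ by removing finitely many subspaces. If nonempty, it is a manifold of dimension at most $\dim q\mathcal V-1$, by (5).

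For $u\in W_q$, Bézout's identity shows that the linear map $v\mapsto T_v(u)$ has image exactly $q\mathcal V$. Hence $(u,v)\mapsto T_v(u)$ is a submersion from $W_q\times\mathcal V^N$ to $q\mathcal V$. Its zero set is a manifold of dimension
$$
\dim W_q+NM-\dim q\mathcal V\le NM-1 .
$$
The projection of this manifold to $\mathcal V^N$ has measure zero. Outside the finitely many such projections, $T_v$ is injective on $W$, so $\operatorname{rank}T_v\ge\rho$. ∎

We can now state the main result.

**Theorem 1.** *Let $A$ be any real $M\times M$ matrix and let $(\Upsilon_1,\dots,\Upsilon_N)$ be any schedule. Suppose that $\psi$ is separating of order $\min(m_1,\max_i|\Upsilon_i|)$. Then $\operatorname{rank}\mathcal O=\rho$ almost surely. In particular, the following are equivalent:*

1. *Some choice of $N$ linear sensors makes the system observable on this schedule.*
2. *Almost every placement of $N$ point sensors does so.*
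3. *For every $q\mid\alpha_1$,*
$$
\dim\ker q(A)\le\sum_{i=1}^Nr_{\Upsilon_i}(q). \tag{6}
$$

*If $\psi$ is separating of order $m_1$, then almost every placement attains (3) for all schedules simultaneously.*

*Proof.* By Proposition 2, the rank never exceeds $\rho$, and some $\rho\times\rho$ minor $\Delta(v_1,\dots,v_N)$ of the matrix with rows $v_iA^\tau$ is a nonzero polynomial.

If this minor uses $n_i$ rows from sensor $i$, it is homogeneous of degree $n_i$ in $v_i$. Clearly $n_i\le|\Upsilon_i|$. Also $n_i\le m_1$, because those rows lie in $\mathbb R[z]v_i$, which has dimension at most $m_1$.

Regard $\Delta$ as a polynomial in $v_2,\dots,v_N$. One of its coefficients is a nonzero form of degree $n_1$ in $v_1$. By Definition 1, the polynomial $\Delta(\psi(x_1),v_2,\dots,v_N)$ is almost surely nonzero. Repeating this for $x_2,\dots,x_N$ and using Fubini's theorem gives $\Delta(\psi(x_1),\dots,\psi(x_N))\ne0$ almost surely.

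Condition (6) says exactly that $\rho=M$, which proves the equivalence. The last assertion holds because there are only countably many schedules. ∎

For regular schedules, only the numbers of readings matter.

**Corollary 1.** *Suppose that every $\Upsilon_i$ is regular, as is automatic for positive spectrum. Order the sizes $L_i=|\Upsilon_i|$ so that $L_1\ge\dots\ge L_N$. Then*
$$
\rho=\min_{0\le k\le N}\Big(\sum_{j\le k}m_j+\sum_{i>k}L_i\Big). \tag{7}
$$
*If all $L_i=L$, then $\rho=\min(NL,\ m_1+\dots+m_N)$. In that case $\rho=M$ if and only if $N\ge\ell$ and $L\ge\lceil M/N\rceil$.*

*Proof.* For $q=\alpha_{k+1}$, we have $\dim q\mathcal V=\sum_{j\le k}(m_j-m_{k+1})$ and $\sum_ir_{\Upsilon_i}(q)\le km_{k+1}+\sum_{i>k}L_i$. This proves "$\le$" in (7).

Conversely, let $q\mid\alpha_1$ have degree $s$, and put $k=\#\{i:L_i>s\}$. Then (F1) gives $\dim q\mathcal V\ge\sum_{j\le k}(m_j-s)$, and regularity gives $\sum_ir_{\Upsilon_i}(q)=ks+\sum_{i>k}L_i$. Adding proves "$\ge$".

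When all $L_i=L$, the expression in (7) is concave in $k$. Its minimum is therefore at $k=0$ or $k=N$. ∎

The next corollary treats arbitrary times for the real nonzero spectra considered in [1], and for complex spectra. For the latter we use Schmidt's theorem [16]: for each $n$ there is a finite $Z(n)$ with the following property. If the $\lambda_k$ are distinct nonzero complex numbers, no ratio of two distinct ones is a root of unity, and $\sum_k(1+\deg p_k)\le n$, then a nonzero sequence $\sum_kp_k(\tau)\lambda_k^\tau$ has at most $Z(n)$ integer zeros.

**Corollary 2.** *Let all sensors share an arbitrary set $\Upsilon$ of $L$ times, and put $n=\lceil M/N\rceil$. Then $\rho=M$ in each of the following cases.*

*(a) The spectrum is real and nonzero, $N\ge\ell_++\ell_-$, and $L\ge n$. Here $\ell_+,\ell_-\le\ell$ are the largest geometric multiplicities of a positive and of a negative eigenvalue, taken as zero if there is none.*

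*(b) The spectrum is real and nonzero, $N$ is at least the cyclic index of $A^2$, and $L\ge2n-1$. With fewer sensors, no set of even times gives observability.*

*(c) $A$ is invertible, no ratio of distinct eigenvalues is a root of unity, $N\ge\ell$, and $L>Z(n)$.*

*Proof.* (a) Factor $q\mid\alpha_1$ as $q_+q_-$ according to the signs of its roots, and let $s=\max(\deg q_+,\deg q_-)$. By Section 2, $r_\Upsilon(q)\ge\min(L,s)$. By (F1),
$$
\dim\ker q(A)\le\min(M,\ \ell_+\deg q_++\ell_-\deg q_-)\le N\min(L,s).
$$
Thus (6) holds.

(b) Some $n$ of the times have the form $\epsilon+2\tau'$ with a common $\epsilon\in\{0,1\}$. The matrix $A^2$ has positive spectrum. By Corollary 1 and Proposition 2, there are $v_i$ for which the rows $v_i(A^2)^{\tau'}$ span $\mathcal V$. They still span after multiplication by the invertible matrix $A^\epsilon$. The last claim is Corollary 1 applied to $A^2$.

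(c) Given $q\mid\alpha_1$, choose a complex divisor $q'$ of $q$ of degree $s=\min(n,\deg q)$. Suppose that the powers $z^\tau$, $\tau\in\Upsilon$, do not span $\mathbb C[z]/(q')$. Then some nonzero functional $\Lambda$ annihilates them. The sequence $\Lambda(z^\tau)$ is nonzero, satisfies Schmidt's hypotheses, and has at least $L>Z(n)$ zeros, which is impossible.

Rank is unchanged by complexification, so $r_\Upsilon(q)\ge s$. Finally, $\dim\ker q(A)\le\min(M,\ell\deg q)\le Ns$, which gives (6). ∎

We now determine what can be guaranteed with separation of order one alone.

**Theorem 2.** *Let $N\ge\ell$ sensors share a regular set $\Upsilon$ of $L\ge1$ times, and put*
$$
\rho_0=\min\Big(M,\ N+\sum_{j=1}^\ell\min(m_j,L-1)\Big).
$$

*(a) If $\psi$ is separating of order one, then $\operatorname{rank}\mathcal O\ge\rho_0$ almost surely.*

*(b) Let $\psi$ consist of Gaussian features with centers $c,c+b,\dots,c+(M-1)b$, where $b\ne0$. Every similarity class contains a matrix $A$ such that, for $\Upsilon=\{0,\dots,L-1\}$, every placement has $\operatorname{rank}\mathcal O\le\rho_0$.*

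*Consequently, for the times $\{0,\dots,L-1\}$, the least $N$ that guarantees almost-sure observability for all features separating of order one and all matrices with the given invariant factors is*
$$
\max\Big(\ell,\ \sum_{j=1}^\ell\max(m_j-L+1,\,0)\Big).
$$

*Proof.* (a) Write $U=U_\Upsilon$ and $v_i=\psi(x_i)$. Define
$$
\mathcal S_j=\sum_{i\le j}Uv_i\ \subset\ \mathcal Z_j=\sum_{i\le j}\mathbb R[z]v_i .
$$
Given the earlier draws, $v_j$ almost surely avoids any prescribed finite union of proper subspaces. Applying (F2) successively to $\mathcal V/\mathcal Z_{j-1}$, we may therefore assume that $v_j$ has minimal polynomial $\alpha_j$ modulo $\mathcal Z_{j-1}$. In particular, $\dim\mathcal Z_j=m_1+\dots+m_j$.

We prove by induction that, almost surely,

$$
\mathcal S_j=\mathcal Z_j\quad\text{or}\quad\dim\mathcal S_j\ge j+\sum_{i\le j}\min(m_i,L-1). \tag{8}
$$

The case $j=0$ is trivial. The indices with $m_j\ge L$ form an initial segment. For each of them, regularity shows that $Uv_j$ has dimension $L$ modulo $\mathcal Z_{j-1}$. Hence $\dim\mathcal S_j=jL$ on this segment, which gives (8).

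Now let $m_j\le L-1$. This includes all $j>\ell$. By regularity, the map $U\to\mathbb R[z]/(\alpha_j)$ is onto, so

$$
\mathcal S_j+\mathcal Z_{j-1}=\mathcal Z_j,\qquad
\dim\mathcal S_j=m_j+\dim(\mathcal S_j\cap\mathcal Z_{j-1}). \tag{9}
$$

If $\mathcal S_{j-1}=\mathcal Z_{j-1}$, then $\mathcal S_j=\mathcal Z_j$. Suppose instead that $\mathcal S_{j-1}\ne\mathcal Z_{j-1}$. Since $L>m_j$, there is a nonzero $u\in U$ divisible by $\alpha_j$. We claim that $u\mathcal V\not\subset\mathcal S_{j-1}$.

Let $g=\gcd(u,\alpha_1)$. Because $u$ vanishes modulo $g$, we have $r_\Upsilon(g)<L$. Regularity then forces $r_\Upsilon(g)=\deg g$, that is, $U+(g)=\mathbb R[z]$. If $u\mathcal V=g\mathcal V$ were contained in $\mathcal S_{j-1}$, then for every $i<j$ we would have
$$
\mathbb R[z]v_i\subset Uv_i+g\mathcal V\subset\mathcal S_{j-1}.
$$
This contradicts $\mathcal S_{j-1}\neq\mathcal Z_{j-1}$ and proves the claim.

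The subspace $\{v:uv\in\mathcal S_{j-1}\}$ is therefore proper, and $v_j$ almost surely avoids it. On the other hand, $uv_j\in\mathcal S_j\cap\mathcal Z_{j-1}$ because $\alpha_j\mid u$. By (9),
$$
\dim\mathcal S_j\ge\dim\mathcal S_{j-1}+m_j+1 .
$$
This completes the induction. Since $\mathcal Z_N=\mathcal V$, statement (8) at $j=N$ proves (a).

(b) We use the displacement structure of Vandermonde matrices [17]. Put $\zeta=e^{2\gamma\langle x-c,b\rangle}$ and $y(\zeta)=(1,\zeta,\dots,\zeta^{M-1})$. Then
$$
\psi(x)=e^{-\gamma|x-c|^2}\,y(\zeta)D,\qquad D=\operatorname{diag}\big(e^{-\gamma k^2|b|^2}\big)_{k=0}^{M-1}.
$$
Write $\alpha_j=z^{m_j}+\sum_{k<m_j}a_{jk}z^k$. Let $C$ be block diagonal, with its $j$th block acting on rows by
$$
(y_0,\dots,y_{m_j-1})\mapsto\Big(y_1,\dots,y_{m_j-1},\,-\sum_ka_{jk}y_k\Big).
$$
The matrix $A=D^{-1}CD$ has the prescribed invariant factors.

Let $e_j$ be the last coordinate vector of block $j$. Then $y(\zeta)C-\zeta y(\zeta)\in\operatorname{span}\{e_1,\dots,e_\ell\}$. For $0\le\tau\le L-1$, telescoping gives
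$$
y(\zeta)C^\tau-\zeta^\tau y(\zeta)\in E:=\operatorname{span}\{e_jC^s:1\le j\le\ell,\ 0\le s\le L-2\}.
$$
The space $E$ does not depend on $x$, and $\dim E\le\sum_j\min(m_j,L-1)$. Every row of $\mathcal OD^{-1}$ lies in the span of $E$ and the $N$ vectors $y(\zeta_i)$. Hence $\operatorname{rank}\mathcal O\le\rho_0$.

For the final assertion, Corollary 1 shows that $N\ge\ell$ is necessary. Given this, $\rho_0=M$ is equivalent to $N\ge\sum_j\max(m_j-L+1,0)$. ∎

**Remark 2.** For cyclic $A$ and the times $\{0,\dots,L-1\}$, the two thresholds are $NL\ge M$ and $N+L\ge M+1$. The Gaussian kernel realizes both: the first for almost all centers, and the second for equally spaced collinear centers and the matrix constructed above.

## 5 Computation of the Rank and of Sampling Locations

For rational $A$, one can find $\rho$ without computing a canonical form. Draw the entries of $v_1,\dots,v_N$ independently and uniformly from $\{1,\dots,B\}$, and compute the rank of the rows $v_iA^\tau$ exactly. The minor $\Delta$ in the proof of Theorem 1 has degree at most $M$. By the Schwartz–Zippel lemma, the computed rank equals $\rho$ with probability at least $1-M/B$.

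For the Gaussian kernel there is also a deterministic design, provided that the centers may be perturbed along with the sensors. It does not depend on the dynamics.

**Proposition 3.** *Let $\gamma>0$ and $\varepsilon\ne0$ be rational, let $a_i,b_j\in\mathbb Q^d$, and let $p_1,\dots,p_N,p_1',\dots,p_M'$ be distinct primes. With $e$ the first coordinate vector, set*
$$
x_i=a_i+\varepsilon\sqrt{p_i}\,e,\qquad c_j=b_j+\varepsilon\sqrt{p'_j}\,e .
$$
*For the kernel $e^{-\gamma|x-c|^2}$, we then have $\operatorname{rank}\mathcal O=\rho$ for every matrix $A$ with real algebraic entries and every schedule.*

*Proof.* The number $\gamma|x_i-c_j|^2$ is a rational combination of $1$, $\sqrt{p_i}$, $\sqrt{p'_j}$ and $\sqrt{p_ip'_j}$. The last coefficient is $-2\gamma\varepsilon^2\ne0$. Square roots of distinct squarefree positive integers are linearly independent over $\mathbb Q$, so these $NM$ algebraic numbers are too.

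The Lindemann–Weierstrass theorem [18] states that exponentials of $\mathbb Q$-linearly independent algebraic numbers are algebraically independent. Thus the entries of $K$ are algebraically independent. The minor $\Delta$ is a nonzero polynomial with algebraic coefficients, so it does not vanish at the rows of $K$. ∎

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $M,\ N$ | Numbers of features and of sensors |
| $\alpha_j,\ m_j,\ \ell$ | Invariant factors of $A$, their degrees, and the cyclic index |
| $\Upsilon_i$ | Sampling times of sensor $i$ |
| $r_\Upsilon(q)$ | Dimension of the span of $z^\tau$, $\tau\in\Upsilon$, modulo $q$ |
| $\mathcal O$ | Observability matrix |
| $\rho$ | Largest rank over all linear sensors |
| $\rho_0$ | Guaranteed rank in Theorem 2 |
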